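\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Riskw}{\mathcal{R}_{\mathrm w}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Fn}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\uL}{^{(L)}}

\title{\LARGE\bf Learning Clusters of Linear Systems with Nonzero Width:\\ A Sharp Noise Threshold under Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

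\begin{document}
\maketitle

\begin{abstract}
We consider $N$ stable, partially observed linear systems that form clusters of nonzero width. Each is observed for $T$ steps under white Gaussian inputs and subgaussian noise of unknown law. We ask when the mean Markov parameters of the clusters can be estimated at the rate $N^{-1/2}$ with $T$ independent of $N$. For clusters confined to known open sets of impulse responses, of unrestricted order, we find the exact critical noise level. Below it, a trajectory of fixed length yields an exactly unbiased, finite variance estimate of its own cluster label. Above it, $T$ must grow like $\ln N$. For two convex clusters the critical level is half their $\Hinf$ distance. For single-input systems with known white Gaussian noise we find the critical level at every $T$. The positive result for long enough fixed $T$ extends to unknown cluster locations when the separation exceeds four times the width, and we give an explicit algorithm under a further $\Htwo$ separation condition. With bounded inputs and fixed $T$, no polynomial rate is possible at any positive noise level.
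\end{abstract}

\section{Introduction}
When many systems fall into a few types, one hopes that the number of systems can make up for the shortness of each record. Rui and Dahleh \cite{RD} formalized this hope for partially observed linear systems. In their model each system is close, in impulse response, to one of $K$ cluster models. Their algorithm assigns trajectories to clusters and then pools them, which reduces the error by the square root of the cluster size.

Their guarantee is proved for clusters of width zero, and positive widths are studied by simulation. The proof also passes through exact recovery of all assignments. At a fixed length, each noisy trajectory can be misassigned with a fixed probability, so this route needs longer trajectories as the population grows. We determine when the full gain from pooling is available with positive widths and a fixed trajectory length.

\subsection{Model}
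System $i\in[N]$ starts at rest and evolves as
\begin{equation}\label{eq:model}
x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w^{(1)}_{i,t},\qquad
y_{i,t}=C_ix_{i,t}+D_iu_{i,t}+w^{(2)}_{i,t},
\end{equation}
with $u_{i,t}\in\R^m$ and $y_{i,t}\in\R^p$. Inputs and outputs are recorded for $0\le t<T$. We identify a system with its impulse response $G=(G_0,G_1,\dots)=(D,CB,CAB,\dots)$, and write $G\uL=[G_0\ \cdots\ G_L]$.

\paragraph{Clusters with Width}
The systems are drawn independently from an unknown population. Cluster $k\in[K]$ occupies a set $S_k$ of impulse responses, which we call its \emph{region}. The distribution within a region is arbitrary, so no two systems need be equal. The cluster has weight $\pi_k=\PP(G\in S_k)$ and mean $\bar G_k=\E[G\mid G\in S_k]$.

\paragraph{Problem Statement}
Given the $N$ unlabeled trajectories and a horizon $L<T$, the task is to estimate $\bar G_1\uL,\dots,\bar G_K\uL$. At width zero these are the Markov parameters estimated in \cite{RD}. If the labels were given, averaging would achieve an error of order $N^{-1/2}$ for any $T>L$. We ask how long the trajectories must be to achieve this order without labels.

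\subsection{Overview of Contributions}
Pooling does not need correct labels. It is enough to compute from each trajectory a number whose \emph{expectation} is one for members of cluster $k$ and zero for all other systems. With positive widths this imposes a continuum of constraints on a single statistic.

Whether the constraints can be met with finite variance depends on one geometric quantity. Deform a distribution on the regions continuously, from a point mass in one region to a point mass in another. Along the way, record the largest standard deviation of the frequency response over all frequencies and input directions. The \emph{barrier} $\beta_\infty$ is the infimum of this maximum over all deformations. Let $\sigma$ be the noise level relative to the input. For stable systems with white Gaussian inputs, we prove the following.
\begin{itemize}
\item For known open regions and any $K,m,p$, the length needed for the rate $N^{-1/2}$ is $O(1)$ if $\sigma<\beta_\infty$ and $\Theta(\ln N)$ if $\sigma>\beta_\infty$ (Theorem \ref{thm:main}). The noise may be colored and may have a different unknown subgaussian law in each system. For two convex regions, $\beta_\infty$ is half their $\Hinf$ distance.
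\item For one input and known white Gaussian noise, the same transition occurs at each length $T$, at a finite horizon barrier $\beta_T$ (Theorem \ref{thm:everyT}).
\item The cluster locations need not be known if their separation $\Delta$ and width $\delta$ satisfy $\Delta>4\delta$. If also $\Delta-2\delta>2\sigma\sqrt m$, an explicit algorithm has squared error of order $(\delta^2+1/T)/N$ once $T$ exceeds a constant. For $m=1$ the factor $2\sigma$ cannot be lowered (Proposition \ref{prop:end}).
\item If the inputs are bounded instead, then for open regions and fixed $T$ the minimax error decays more slowly than every power of $N$ (Proposition \ref{prop:bounded}).
\end{itemize}

\subsection{Related Work}
\subsubsection{Latent shared structure}
\paragraph{Finite mixtures}
Mixtures and clusters of fully observed systems are studied in \cite{CP,TWA,AMA}. For partially observed systems, the tensor methods of \cite{BLMY,RD2} work at a fixed length and do not assign trajectories. They assume finitely many exact models with linearly independent Markov parameters. Recent algorithms for mixed linear regression need no such independence \cite{DK,CQW}, but also assume finitely many components. With positive widths the unknown mixing distribution is infinite dimensional.

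\paragraph{Grouped panels}
The grouped estimators of \cite{BM,BLM,DO} control misclassification or discretization error by letting $T$ grow. Functional differencing \cite{Bon} seeks exact moment conditions at fixed $T$, and \cite{DW} develops approximate ones for models where exact ones are unavailable. Our unbiased labels are exact moment conditions. They hold on average over the inputs, and not conditionally on them.

\paragraph{Random coefficients}
Rates for the density of random regression coefficients depend on the range and tails of the design \cite{HM,GG}. Escanciano \cite{Esc} shows that distribution functions of such coefficients admit no regular $\sqrt N$ estimator. That argument uses a discontinuity of the functional inside the support, so it does not cover clusters separated by a gap. Aragam and Tai \cite{AT} treat two separated nonparametric clusters under additive Gaussian noise and obtain a superpolynomial sample complexity. Proposition \ref{prop:bounded} is the analogue of their lower bound for dynamical systems. To our knowledge, a transition to the parametric rate has not been identified before, even for static regression.

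\subsubsection{Techniques}
Dividing by the density of an unbounded regressor is Lewbel's special regressor method \cite{Lew}. Khan and Tamer \cite{KT} showed that its rate depends on the tails of the regressor relative to those of the noise. Removing bias by telescoping over random accuracy levels is due to \cite{McL,RG}, and in our algorithm the input energy serves as the level. Products of estimates from successive segments appear in \cite{BLMY}. Our general label is a signed Kac--Rice count \cite{AW}. Our lower bound uses the duality between linear estimators and two-point tests \cite{JN,PW}. The new ingredients are the barrier, the construction of labels from a topological degree, the matching analytic obstruction, and the splitting of one trajectory into many of the same length.

\section{Setup}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and use a prime for the transpose. The symbol $\nrm{\cdot}$ denotes the Euclidean or spectral norm, and $\Fn{\cdot}$ the Frobenius norm. The standard Gaussian density is $\varphi$. For an impulse response, put $G(\omega)=\sum_tG_te^{-\mathrm{i}\omega t}$ and
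\[
\nrm G_{\Htwo}^2=\sum_t\Fn{G_t}^2,\quad
\nrm G_{\Hinf}=\max_\omega\nrm{G(\omega)},\quad
\nrm G_1=\sum_t\Fn{G_t},\quad
\nrm G_\rho=\sum_t\rho^{-t}\Fn{G_t}.
\]
Positive constants $c,C$ may depend on the fixed problem data below. They never depend on $N$ or on the population, and they depend on $T$ only in statements about a fixed $T$. The symbol $\lesssim$ hides an absolute constant.

\subsection{Assumptions}\label{sec:assume}
\paragraph{Dynamics}
All systems lie in $\Ball=\{G:\nrm G_\rho\le R\}$ for known $\rho\in(0,1)$ and $R$. This set is compact in $\nrm\cdot_1$. Orders are unrestricted and may differ between systems.

\paragraph{Distributional assumptions}
The inputs are independent $\mathcal N(0,I_m)$ vectors, independent of the system and the noise. Other input variances reduce to this case by scaling. Let $e$ be the stacked output produced by the noise alone. We assume it is $\sigma^2$-subgaussian for a known $\sigma>0$:
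\[
\E[\exp\langle a,e\rangle\mid G]\le\exp(\sigma^2\nrm a^2/2)\quad\text{for all }a.
\]
Its law is otherwise unknown and may depend on the system. If the noise vectors in \eqref{eq:model} are independent and subgaussian with proxies $\sigma_1^2$ and $\sigma_2^2$, it suffices that $\sigma^2\ge\sigma_1^2\nrm{C_i(zI-A_i)^{-1}}_{\Hinf}^2+\sigma_2^2$. The \emph{white noise model} is the special case $e\sim\mathcal N(0,\sigma^2I)$.

\paragraph{Cluster assumptions}
The regions $S_1,\dots,S_K\subset\Ball$, $K\ge2$, are nonempty, open for $\nrm\cdot_\rho$, and at positive $\Htwo$ distance from each other. An example is a family of separated open $\Htwo$ balls, intersected with the interior of $\Ball$. Openness expresses positive width and is used only in lower bounds. We write $S=\bigcup_kS_k$ and assume $\pi_k\ge\pi_{\min}$, where $0<\pi_{\min}<1/K$. The regions are known, except in Section \ref{sec:alg} and Proposition \ref{prop:end}.

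The minimax error over all such populations and noise laws is
\[
\Risk(N,T)=\inf_{\widehat G}\ \sup\ \E\max_k\Fn{\widehat G_k-\bar G_k\uL}.
\]
We write $\Riskw(N,T)\le\Risk(N,T)$ for its value in the white noise model.

\subsection{System Trajectories}
A stacked trajectory satisfies $y=H_T(G)u+e$. Here $H_T(G)$ is the lower triangular block Toeplitz matrix with blocks $G_{t-s}$, and $\nrm{H_T(G)}\le\nrm G_{\Hinf}\le\nrm G_1\le R$. Let $\bar u_t$ stack $u_t,\dots,u_{t-L}$, with zeros at negative times.

\begin{lemma}\label{lem:segment}
Let $u^\circ,y^\circ$ be the input and output on a segment of $\ell$ consecutive times. Let $\mathcal F$ be generated by $G$, the whole noise sequence, and the earlier inputs. Then $\E[y^\circ (u^\circ)'\mid\mathcal F]=H_\ell(G)$. For $\ell>L$, define
\begin{equation}\label{eq:Gtilde}
\widetilde G=\frac1{\ell-L}\sum_ty_t\bar u_t',
\end{equation}
summing over the last $\ell-L$ times of the segment. Then $\E[\widetilde G\mid\mathcal F]=G\uL$. Given $G$, for each fixed $\eta>0$,
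\[
\E\Fn{\widetilde G-G\uL}^2\le\frac{pm(L+1)(2R^2+\sigma^2)}{\ell-L},\qquad
\PP(\Fn{\widetilde G-G\uL}>\eta)\le Ce^{-c\ell}.
\]
Each moment of each entry of $\widetilde G$ and $y^\circ (u^\circ)'$ is bounded uniformly in $G$ and $\ell$.
\end{lemma}

A \emph{label} for region $k$ is a pair $(\psi,\Psi)$ of possibly randomized statistics of one trajectory. Its \emph{bias} is the supremum of
\[
\big|\E[\psi\mid G]-\one_{S_k}(G)\big|+\Fn{\E[\Psi\mid G]-\one_{S_k}(G)G\uL}
\]
over $G\in S$ and the allowed noise laws. Its \emph{second moment} is the corresponding supremum of $\E[\psi^2+\Fn\Psi^2\mid G]$.

\subsection{The Barrier}
For a probability measure $\lambda$ on impulse responses with mean $\bar G_\lambda$, define
\begin{align*}
V_T(\lambda)&=\max_{\nrm v=1}\E_\lambda\nrm{H_T(G-\bar G_\lambda)v}^2,\\
V_\infty(\lambda)&=\max_\omega\big\lVert\E_\lambda\big[(G-\bar G_\lambda)(\omega)^*(G-\bar G_\lambda)(\omega)\big]\big\rVert.
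\end{align*}
A \emph{bridge} is a finite list of systems in $S$, together with a continuous path $(\lambda_t)_{t\in[0,1]}$ of probability vectors on that list, such that $\lambda_0$ and $\lambda_1$ are point masses in different regions. For $1\le T\le\infty$, the \emph{barrier} is
\begin{equation}\label{eq:barrier}
\beta_T=\inf_{\text{bridges}}\ \max_{t\in[0,1]}\sqrt{V_T(\lambda_t)}.
\end{equation}

\begin{lemma}\label{lem:barrier}
(a) $\beta_T$ increases to $\beta_\infty$ as $T\to\infty$.

(b) Moving each atom of $\lambda$ by at most $\eta$ in $\nrm\cdot_1$ changes $\sqrt{V_T(\lambda)}$ by at most $\eta$, for $1\le T\le\infty$.

(c) Let $d_2$ and $d_\infty$ be the least $\Htwo$ and $\Hinf$ distances between different regions. Then $d_2/(2\sqrt m)\le\beta_\infty\le d_\infty/2$.

(d) For two convex regions, $\beta_T=\frac12\inf_{G^1\in S_1,G^2\in S_2}\nrm{H_T(G^1-G^2)}$ and $\beta_\infty=d_\infty/2$.
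\end{lemma}

Both lemmas are proved in Section \ref{app:basic}.

\section{Algorithm}\label{sec:alg}
We first describe an explicit method for clusters with unknown locations. Suppose every member $G$ of cluster $k$ and every $l\ne k$ satisfy
\begin{equation}\label{eq:balls}
\Fn{G\uL-\bar G_k\uL}\le\delta,\qquad\Fn{\bar G_k\uL-\bar G_l\uL}\ge\Delta,
\end{equation}
where $\Delta>4\delta$ and $\Delta-2\delta>2\sigma\sqrt m$. Choose $\eta\in(0,1)$ and $L_+\ge L$ so that
\begin{equation}\label{eq:tuning}
r:=\Delta/2-\delta-3\eta>\sigma\sqrt{m(1+\eta)},\qquad R\rho^{L_+}\sqrt{2m}\le\eta/2.
\end{equation}
Fix a smooth $h:\R\to[0,1]$ that equals one below $\Delta/2-\eta$ and zero above $\Delta/2+\eta$. Split each trajectory into three consecutive segments of length $\ell=\lfloor T/3\rfloor$. The method has four steps.
\begin{enumerate}
\item Compute $\widetilde G_i$ from the third segment of each trajectory by \eqref{eq:Gtilde}.
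\item Use the first $N_1$ trajectories as a pilot, where $N_1$ does not depend on $N$. Link $i$ and $j$ if $\Fn{\widetilde G_i-\widetilde G_j}<\Delta/2$. Let $c_k$ be the average of $\widetilde G_i$ over the $k$th connected component, and set $h_k(Z)=h(\Fn{Z-c_k})$.
\item For each remaining trajectory, let $u,u^\circ$ be the inputs on the first two segments. Let $Y,Y^\circ$ be the corresponding $p\times\ell$ output matrices. Put $U=[\bar u_0\ \cdots\ \bar u_{\ell-1}]$, and let $U_+$ be the same matrix with $L_+$ in place of $L$. Call $u$ \emph{regular} if $\big\lVert mU_+U_+'/\nrm u^2-I\big\rVert\le\eta/(2R+1)$. Define
\[
Z=\frac{mYU'}{\nrm u^2},\qquad
\widetilde Z=\frac{m\langle u^\circ,u\rangle Y^\circ U'}{\nrm u^2},\qquad
w(s)=\int_0^1x^{m\ell-1}e^{s^2(1-x^2)/2}\,dx,
\]
\begin{equation}\label{eq:explicit}
\psi_k=\one\{u\text{ regular}\}\Big[h_k(Z)+w(\nrm u)\,\big\langle\nabla h_k(Z),\widetilde Z-Z\big\rangle\Big].
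\end{equation}
\item Average the $\widetilde G_i$ with the weights \eqref{eq:explicit}.
\end{enumerate}
The first term in \eqref{eq:explicit} is a soft assignment. The second is a gradient correction whose step size depends on the input energy. This one correction removes all misclassification bias, for every allowed noise law. The resulting weights can be negative or larger than one.

\begin{algorithm}[h]
\caption{Pooling with Unbiased Labels}\label{alg}
\begin{algorithmic}[1]
\Require $N$ trajectories; $L,\Delta,R$; tuning parameters $\eta,L_+,N_1$
\Ensure Estimates $\widehat G_k$ of $\bar G_k\uL$
\State Compute $\widetilde G_i$ for $i\in[N]$ \Comment{Individual estimates}
\State Compute the centers $c_k$ from $\widetilde G_1,\dots,\widetilde G_{N_1}$ \Comment{Pilot}
\For{each center $c_k$}
\State Compute $\psi_{ik}$ by \eqref{eq:explicit} for $i>N_1$ \Comment{Corrected assignments}
\State $\widehat G_k\gets\sum_{i>N_1}\psi_{ik}\widetilde G_i\big/\sum_{i>N_1}\psi_{ik}$ \Comment{Pooled estimate}
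\EndFor
\end{algorithmic}
\end{algorithm}

\section{Results}
\subsection{Estimation with Known Regions}
\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:assume}, the following hold.

(a) If $\sigma<\beta_\infty$, there is $T_0$ such that every region has a label with zero bias and finite second moment, computed from $T_0$ time steps. For all $N$ and all $T\ge T_0$,
\[
\Risk(N,T)\le CN^{-1/2}.
\]

(b) If $\sigma>\beta_\infty$, there is $\gamma<1/2$ such that, for all $N$ and all $T>L$,
\[
\Risk(N,T)\ge\Riskw(N,T)\ge c\,e^{-CT}N^{-\gamma}.
\]
The populations that give this bound consist of finite order systems.

(c) If $\sigma\ge\beta_\infty$ and $0<\gamma_0<\beta_\infty^2/(\beta_\infty^2+\sigma^2)$, there are $T_0$ and $C$ such that $\Risk(N,T)\le CN^{-\gamma_0}$ for all $N$ and all $T\ge T_0$.

(d) For every $\sigma$, we have $\Risk(N,T)\ge cN^{-1/2}$ for all $T$, and $\Risk(N,T)\le CN^{-1/2}$ when $T\ge C\ln(2N)$.
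\end{theorem}

By (b), an error of order $N^{-1/2}$ requires $T\ge c\ln N-C$ above the barrier. By (d), a length of this order suffices. The proof is in Section \ref{sec:proof}. For a single input we can also locate the transition at each length.

\begin{theorem}\label{thm:everyT}
Let $m=1$, assume the white noise model, and fix $T>L$. If $\sigma<\beta_T$, every region has a label with zero bias and finite second moment, and $\Riskw(N,T)\le CN^{-1/2}$. If $\sigma>\beta_T$, then $\Riskw(N,T)\ge cN^{-\gamma}$ for some $\gamma<1/2$.
\end{theorem}

In this setting, apart from ties $\beta_T=\sigma$, the shortest length that gives the parametric rate is the first $T>L$ with $\beta_T>\sigma$. The proof is in Section \ref{app:split}. The next result, proved in Section \ref{app:lower}, shows that unbounded inputs are essential.

\begin{proposition}\label{prop:bounded}
Fix $T>L$, and replace the Gaussian law of the input by any fixed law with bounded support. For every $\sigma>0$ and all large $N$,
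\[
\Riskw(N,T)\ge\exp(-C\ln N/\ln\ln N).
\]
\end{proposition}

\subsection{End-to-end Guarantees}
We now drop the assumption that the regions are known. The assumptions on dynamics, distributions and weights remain, and errors are measured up to a permutation of the clusters.

\begin{proposition}\label{prop:end}
Fix $\varepsilon\in(0,1)$ and $\Delta>4\delta\ge0$.

(a) Let $\mathcal W$ be a known $\nrm\cdot_\rho$-bounded set whose elements have $\Htwo$ norm at most $\delta$. Suppose cluster $k$ lies in $\bar G_k+\mathcal W$, and the unknown means are at least $\Delta$ apart in $\Htwo$. Suppose the sets $\bar G_k+\mathcal W$ have barrier $\beta_\infty\ge\beta$ for a known $\beta>\sigma$. Then there are $T_0$, $C$ and an estimator whose error is at most $CN^{-1/2}$ with probability at least $1-\varepsilon$, for all $N$ and all $T\ge T_0$.

(b) Suppose \eqref{eq:balls} holds and $\Delta-2\delta>2\sigma\sqrt m$. There are $N_1,N_0,T_0$ such that, for $N\ge N_0$, $T\ge T_0$ and each $k$, Algorithm \ref{alg} satisfies
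\begin{equation}\label{eq:oracle}
\Fn{\widehat G_k-\bar G_k\uL}^2\lesssim\frac1{\varepsilon N\pi_k}\left(\delta^2+\frac{pm(L+1)(R^2+\sigma^2)}T\right)
\end{equation}
with probability at least $1-\varepsilon$.

(c) Suppose $\delta>0$, $\Delta-2\delta<2\sigma$, $K=2$ and $R>2\Delta$. There is $\gamma<1/2$ such that, at each fixed $T$, every estimator has error at least $cN^{-\gamma}$ with probability at least $1/4$ on some population satisfying \eqref{eq:balls}. All members of this population can have any one prescribed order $n$.
\end{proposition}

The constants in (a) and (b) depend on $\varepsilon$ and the known parameters, but not on $N$. The proof is in Section \ref{app:end}.

\subsection{Interpretation of Results}
\paragraph{Trade-offs between $N$ and $T$}
The bound \eqref{eq:oracle} has the order obtained by averaging the $\widetilde G_i$ with their true labels. At $\delta=0$ it gives the $1/\sqrt{NT}$ scaling of \cite{RD}, and it remains valid as $N\to\infty$ with $T$ fixed.

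Accurate classification is not needed for the parametric rate. Take $m=p=T=\sigma=1$ and $L=0$, with regions defined by $1.01<\pm G_0<2$. Then $\beta_1=1.01$, so Theorem \ref{thm:everyT} applies. Yet for equally likely gains $\pm1.02$, the best classifier errs with probability $\pi^{-1}\arctan(1/1.02)>0.24$.

\paragraph{The relevant distance}
For two convex regions the threshold depends on the $\Hinf$ distance alone. Suppose two thin clusters differ by the slow mode $a(1-b)/(z-b)$, with $a>2\sigma$ and $0<b<1$. Their $\Htwo$ separation is $a\sqrt{(1-b)/(1+b)}$, which can be arbitrarily small, and still a fixed length suffices. If they differ by an all-pass system of gain $1.9\sigma$, no fixed length suffices.

With three or more clusters, the barrier can be smaller than half the least pairwise distance. Take thin regions around the static gains $\operatorname{diag}(0,\frac12,1)$, $\operatorname{diag}(1,0,\frac12)$ and $\operatorname{diag}(\frac12,1,0)$, whose pairwise distances are one. The weights $(1-2s,s,s)$, $0\le s\le1/3$, give $V_\infty=\frac54s-\frac94s^2\le(5/12)^2$. A bridge through the uniform distribution therefore shows $\beta_\infty\le5/12$.

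\paragraph{Limitations}
The constants in Theorem \ref{thm:main} are not explicit and can be large. We make no efficiency claim for its estimator. We do not decide whether a fixed length gives the rate $N^{-1/2}$ at $\sigma=\beta_\infty$, and the exponents in (b) and (c) of that theorem need not match. If all members have a known order $n$, the upper bounds still apply, but we prove a matching lower bound only in the setting of Proposition \ref{prop:end}(c) with $m=1$. Finally, a mean of order $n$ systems generally has higher order, so we state results for Markov parameters and not for realizations.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Suppose region $k$ has a label with bias $b_0$ and second moment $M_0^2$. Let $\bar\psi,\bar\Psi$ be its averages over the $N$ trajectories, and put $\widehat G_k=\bar\Psi/\max(\bar\psi,\pi_{\min})$. Since $\pi_k\ge\pi_{\min}$ and $\Fn{\bar G_k\uL}\le R$,
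\begin{equation}\label{eq:ratio}
\E\Fn{\widehat G_k-\bar G_k\uL}
\le\frac{\E\Fn{\bar\Psi-\pi_k\bar G_k\uL}+R\,\E|\bar\psi-\pi_k|}{\pi_{\min}}
\le C\Big(b_0+\frac{M_0}{\sqrt N}\Big).
\end{equation}
The upper bounds thus reduce to constructing labels. We state three propositions, which are proved in Sections \ref{app:surface}--\ref{app:lower}, and then combine them.

\paragraph{A separating surface}
We enclose the responses of one region by a surface. Each point of the surface comes with an input that distinguishes it from every system in $S$. For $b\in\R^q$ and a vector $z=(z_1,\dots,z_q)$ with $q$ blocks, write $b\odot z=(b_1z_1,\dots,b_qz_q)$.

\begin{proposition}\label{prop:surface}
Let $T$ be finite and $0<\tau<\beta_T$. There are unit vectors $v_1,\dots,v_q\in\R^{mT}$, $q\ge2$, with the following property. Put $d=pTq$ and $x(G)=(H_T(G)v_j)_{j\le q}\in\R^d$. For each $k$ there are a bounded open set $O\subset\R^d$ with smooth boundary $\Sigma$, and a smooth map $b$ from $\Sigma$ to the unit vectors of $\R^q$ with positive entries, such that for all $G\in S$ and $z\in\Sigma$,
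\begin{equation}\label{eq:surface}
\one_O(x(G))=\one_{S_k}(G),\qquad\nrm{b(z)\odot(z-x(G))}\ge\tau.
\end{equation}
\end{proposition}

\paragraph{Labels from a degree}
The indicator in \eqref{eq:surface} is the winding number of $\Sigma$ about $x(G)$. It can be written as a signed count of solutions of an equation, and additive noise does not change this count.

\begin{proposition}\label{prop:label}
Take the objects of Proposition \ref{prop:surface}, and let $0<\tau_0<\tau$. Suppose the data from each system $G\in S$ provide the following.

(P1) A pair $(u,y)$ with $y=H(G)u+e$ and $\nrm{H(G)}\le R$. Here $u$ is standard Gaussian, and $e$ is $\sigma^2$-subgaussian and independent of $u$. For fixed matrices $P$ with $q$ orthonormal columns and $W$ with $d$ orthonormal rows, $M(G)=WH(G)P$ satisfies
\[
\nrm{M(G)b-b\odot x(G)}\le(\tau-\tau_0)\nrm b\quad\text{for all }b\in\R^q.
\]

(P2) Statistics $\widehat M_1,\dots,\widehat M_d,\widetilde G$, whose moments of each order are uniformly bounded. Given $(G,u,e)$ and the preceding statistics, each $\widehat M_j$ has mean $M(G)$, and $\widetilde G$ has mean $G\uL$.

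If $\tau_0>\sigma$, region $k$ has a label with zero bias and finite second moment. In general, if $0<a<\min(1,\tau_0/\sigma)$, then for each $t_0\ge0$ it has a label with bias at most $Ce^{-a^2t_0^2/2}$ and second moment at most $Ce^{(1-a^2)t_0^2/2}$, where $C$ does not depend on $t_0$.
\end{proposition}

\paragraph{An analytic obstruction}
Along a bridge whose variance stays below $\sigma^2$, the mean of any square integrable statistic is analytic in the system. It therefore cannot equal one near one end and zero near the other. The quantitative form is as follows.

\begin{proposition}\label{prop:lower}
Let $L<T_*\le\infty$ and $\sigma>\beta_{T_*}$. There is $\gamma<1/2$ such that $\Riskw(N,T)\ge ce^{-CT}N^{-\gamma}$ for all $N$ and all finite $T$ with $L<T\le T_*$. Only finite order systems are needed.
\end{proposition}

\paragraph{Combining the bounds}
Part (b) of the theorem is Proposition \ref{prop:lower} with $T_*=\infty$.

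For (a) and (c), take any $0<\tau_0<\tau<\beta_\infty$. Lemma \ref{lem:barrier}(a) gives a finite $T_1$ with $\beta_{T_1}>\tau$. Apply Proposition \ref{prop:surface} at length $T_1$. Let $(u,y)$ be an initial segment made of $q$ windows of length $T_1$, separated by gaps of length $g\ge T_1$. Let column $j$ of $P$ be $v_j$ placed in window $j$, and let $W$ select the outputs in the windows.

Lags up to $g$ connect only times in the same window, so they contribute exactly $b\odot x(G)$ to $M(G)b$. Larger lags contribute at most $R\rho^g\nrm b$. Thus (P1) holds for large $g$. Lemma \ref{lem:segment}, applied to $d+1$ further segments, provides (P2). The total length $T_0$ does not depend on $N$.

If $\sigma<\beta_\infty$, choose $\tau_0>\sigma$. Proposition \ref{prop:label} and \eqref{eq:ratio} give (a). For (c), define $a$ by $a^2/(1+a^2)=\gamma_0$. Then $a<\beta_\infty/\sigma\le1$, so we may choose $\tau_0>a\sigma$. Take $t_0$ with $e^{(1+a^2)t_0^2/2}=N$. Both terms in \eqref{eq:ratio} are then at most $CN^{-\gamma_0}$.

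For the lower bound in (d), give fixed positive weights to two members of $S_1$ with different $G_0$, and move weight $cN^{-1/2}$ between them. The usual two-point bound applies even if every $G_i$ is observed. For the upper bound, use the first half of a trajectory to estimate enough Markov parameters that the omitted tail has $\Htwo$ norm below $d_2/8$. By Lemma \ref{lem:segment}, the region nearest to this estimate is correct except with probability $Ce^{-cT}$. Let $\psi$ indicate that this region is $S_k$, and let $\Psi=\psi\widetilde G$, with $\widetilde G$ from the second half. Now apply \eqref{eq:ratio}. \hfill$\blacksquare$

\section{Appendix}
\subsection{Trajectory Estimates and the Barrier}\label{app:basic}
\emph{Proof of Lemma \ref{lem:segment}.}
The vector $y^\circ-H_\ell(G)u^\circ$ is $\mathcal F$-measurable, and $u^\circ$ is standard Gaussian and independent of $\mathcal F$. This gives both conditional means.

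Each entry of $(\ell-L)\widetilde G$ has the form $u'M_1u+e'M_2u$. Both matrices have rank at most $\ell-L$, with $\nrm{M_1}\le R$ and $\nrm{M_2}\le1$. The two terms are uncorrelated, and their variances are at most $2R^2(\ell-L)$ and $\sigma^2(\ell-L)$.

For the tail bound, diagonalize the symmetric part of $M_1$ and apply Bernstein's inequality to the first term. Given $u$, the second term is $\sigma^2\nrm{M_2u}^2$-subgaussian, and $\nrm{M_2u}^2\le2\ell$ except with probability $e^{-c\ell}$. The moment bounds hold because $y$ is $(R^2+\sigma^2)$-subgaussian given $G$. \hfill$\blacksquare$

\medskip
\emph{Proof of Lemma \ref{lem:barrier}.}
(a) Consider the operator that sends a square summable input $v$ to the random output $(G-\bar G_\lambda)*v$, with the mean square norm on outputs. By Parseval's identity and time invariance, its squared norm is $V_\infty(\lambda)$. The squared norms of its finite sections are $V_T(\lambda)$, so $V_T\uparrow V_\infty$. All these functions are continuous on the weakly compact set of probability measures on $\Ball$. By Dini's theorem the convergence is uniform, which proves (a).

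(b) For finite $T$ this is Minkowski's inequality, together with the fact that a variance is at most a second moment. Let $T\to\infty$ for the remaining case.

(c) The bridge with two atoms $G^1,G^2$ has $V_\infty(\lambda_t)=t(1-t)\nrm{G^1-G^2}_{\Hinf}^2$. This gives the upper bound. On any bridge, some $\lambda=\lambda_t$ gives mass $1/2$ to the starting region. Two independent draws $G^1,G^2$ from $\lambda$ lie in different regions with probability at least $1/2$. By Parseval's identity,
\[
mV_\infty(\lambda)\ge\E_\lambda\nrm{G-\bar G_\lambda}_{\Htwo}^2=\tfrac12\E\nrm{G^1-G^2}_{\Htwo}^2\ge d_2^2/4.
\]

(d) Bridges with two atoms again give the upper bounds. For the measure $\lambda$ in (c), let $G^1,G^2$ now be its conditional means on the two regions. They lie in $S_1,S_2$ by convexity. A variance is at least the variance of the conditional mean, so $V_T(\lambda)\ge\frac14\nrm{H_T(G^1-G^2)}^2$. Letting $T\to\infty$ for this $\lambda$ gives the $\Hinf$ case. \hfill$\blacksquare$

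\subsection{Constructing the Surface}\label{app:surface}
\emph{Proof of Proposition \ref{prop:surface}.}
Choose $\tau_1>\tau$ and $\eta\in(0,1)$ with $\tau_1/(1-\eta)<\beta_T$. Let $v_1,\dots,v_q$ be an $\eta$-net of the unit sphere. For every $\lambda$ and every $z\in\R^d$,
\begin{equation}\label{eq:net}
(1-\eta)^2V_T(\lambda)\le\max_j\E_\lambda\nrm{x_j(G)-x_j(\bar G_\lambda)}^2\le\max_j\E_\lambda\nrm{z_j-x_j(G)}^2.
\end{equation}
Let $\Phi(z)$ be the infimum of the last expression over finitely supported $\lambda$ on $S$. The function $\sqrt\Phi$ is $1$-Lipschitz, tends to infinity with $\nrm z$, and vanishes on $x(S)$. Hence $\Omega=\{\Phi<\tau_1^2\}$ is bounded and open and contains $x(S)$.

We claim that no component of $\Omega$ meets the images of two regions. Otherwise a path in $\Omega$ joins $x(G^1)$ to $x(G^2)$, with $G^1,G^2$ in different regions. Call $\lambda$ a witness for $z$ if the last expression in \eqref{eq:net} is below $\tau_1^2$. A witness for $z$ is a witness on a neighborhood of $z$, and the witnesses for a given $z$ form a convex set.

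By compactness, the path splits into finitely many closed arcs, each with a single witness. Put the point masses at $G^1$ and $G^2$ before and after this list of witnesses. Any two consecutive measures then witness a common point, and so do their convex combinations. Linear interpolation gives a bridge, and \eqref{eq:net} shows that $\sqrt{V_T}\le\tau_1/(1-\eta)<\beta_T$ along it. This contradicts \eqref{eq:barrier}.

Let $\Omega_k$ be the union of the components that meet $x(S_k)$. It is open and closed in $\Omega$, so $F=\Omega_k\cap\{\Phi\le\tau^2\}$ is compact. Take a smooth function that equals one on $F$ and has compact support in $\Omega_k$. By Sard's theorem it has a regular value in $(0,1)$. Let $O$ be the set where it exceeds that value. Then $F\subset O$ and $\overline O\subset\Omega_k$. This proves the first part of \eqref{eq:surface}, and shows that $\Phi>\tau^2$ on $\Sigma=\partial O$.

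Fix $z\in\Sigma$. The convex hull of the vectors $(\nrm{z_j-x_j(G)}^2)_{j\le q}$, $G\in S$, is at positive distance from $(-\infty,\tau^2]^q$. A separating hyperplane gives a probability vector $Q$ with
\[
\inf_{G\in S}\sum_jQ_j\nrm{z_j-x_j(G)}^2>\tau^2.
\]
Since $x(S)$ is bounded, this inequality survives small changes of $Q$ and $z$. We may therefore take all $Q_j>0$ and use the same $Q$ near $z$. The inequality is also preserved by convex combinations of $Q$. A partition of unity now gives a smooth positive $Q(z)$ on $\Sigma$. Set $b_j(z)=\sqrt{Q_j(z)}$. \hfill$\blacksquare$

\subsection{Constructing the Labels}\label{app:label}
Choose measurably an orthonormal tangent frame on $\Sigma$ that is positively oriented when preceded by the outer normal. Let $\partial_2,\dots,\partial_d$ be the derivatives along it. For a smooth map $f:\Sigma\to\R^d$, put $J_f=\det[f,\partial_2f,\dots,\partial_df]$.

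\begin{lemma}\label{lem:degree}
Let $x\notin\Sigma$, and let $f$ be homotopic to $z\mapsto z-x$ as a map into $\R^d\setminus\{0\}$. For every continuous, compactly supported probability density $\chi$ on $\R^d$,
\[
\int_\Sigma\int_0^\infty\chi(tf(z))\,t^{d-1}J_f(z)\,dt\,dz=\one_O(x).
\]
\end{lemma}

\emph{Proof.}
The function $\bar\chi(\theta)=\int_0^\infty\chi(s\theta)s^{d-1}ds$ integrates to one over the unit sphere. The substitution $s=t\nrm f$ turns the left side into $\int_\Sigma\bar\chi(f/\nrm f)\,J_f\nrm f^{-d}\,dz$. Here $J_f\nrm f^{-d}$ is the signed Jacobian of $f/\nrm f$.

We use the degree formula: for a smooth map between closed oriented manifolds of equal dimension with connected target, pulling back a top form multiplies its integral by the degree \cite[Ch.~4]{GP}. So the left side is the degree of $f/\nrm f$. By homotopy invariance this is the winding number of $\partial O$ about $x$, which is $\one_O(x)$. \hfill$\blacksquare$

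\medskip
\emph{Proof of Proposition \ref{prop:label}.}
Fix $G\in S$ and define
\[
f(z)=b(z)\odot z-M(G)b(z).
\]
By (P1), $f$ is within $\tau-\tau_0$ of $b(z)\odot(z-x(G))$, whose norm is at least $\tau$. Hence $\nrm f\ge\tau_0$, and the straight homotopy between these two maps avoids zero. Moving the positive entries of $b$ linearly to one continues the homotopy to $z-x(G)$. Thus Lemma \ref{lem:degree} applies with $x=x(G)$.

Each column of the determinant $J_f(z)$ is a known affine function of $M(G)$. Define $\widehat J(z)$ by substituting $\widehat M_j$ for $M(G)$ in column $j$. Taking conditional expectations in reverse order and using multilinearity gives
\begin{equation}\label{eq:Jhat}
\E[\widehat J(z)\mid G,u,e]=J_f(z),\qquad\E[\widehat J(z)\widetilde G\mid G,u,e]=J_f(z)G\uL.
\end{equation}
Let $\chi_1,\chi_2$ be continuous probability densities supported in the unit balls of the input space and of $\R^d$. For $0\le t_0\le\infty$, set
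\begin{equation}\label{eq:label}
\psi=\frac1{\varphi(u)}\int_\Sigma\int_0^{t_0}\chi_1\big(u-tPb(z)\big)\,\chi_2\big(t\,b(z)\odot z-Wy\big)\,t^{d-1}\widehat J(z)\,dt\,dz,
\end{equation}
and $\Psi=\psi\widetilde G$.

\paragraph{Bias}
Condition on $G$ and $e$, and use \eqref{eq:Jhat}. Integration over $u$ cancels the factor $1/\varphi(u)$. Substitute $u=tPb(z)+\xi$. Then $Wy=tM(G)b(z)+WH(G)\xi+We$, so
\begin{equation}\label{eq:condmean}
\E[\psi\mid G,e]=\int\chi_1(\xi)\int_\Sigma\int_0^{t_0}\chi_2\big(tf(z)-WH(G)\xi-We\big)\,t^{d-1}J_f(z)\,dt\,dz\,d\xi.
\end{equation}
The integrand vanishes unless
\begin{equation}\label{eq:support}
\tau_0t\le\nrm{We}+R+1.
\end{equation}
All these integrals therefore converge absolutely, with bound $C(1+\nrm{We})^d$, which justifies the exchanges.

For $t_0=\infty$, apply Lemma \ref{lem:degree} to a translate of $\chi_2$. It shows that \eqref{eq:condmean} equals $\one_{S_k}(G)$ for every value of $e$. The same calculation gives $\E[\Psi\mid G,e]=\one_{S_k}(G)G\uL$. For finite $t_0$, the omitted part is at most
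\begin{equation}\label{eq:omitted}
C(1+\nrm{We})^d\,\one\{\nrm{We}\ge\tau_0t_0-R-1\}.
\end{equation}
A $\sigma^2$-subgaussian vector $X\in\R^d$ satisfies, for every $s>\sigma$,
\begin{equation}\label{eq:subg}
\E\exp(\nrm X^2/2s^2)\le(1-\sigma^2/s^2)^{-d/2}.
\end{equation}
To see this, average the defining inequality over a $\mathcal N(0,s^{-2}I)$ test vector. Applying \eqref{eq:subg} to $We$ bounds the expectation of \eqref{eq:omitted} by $Ce^{-a^2t_0^2/2}$ for every $a<\tau_0/\sigma$.

\paragraph{Second moment}
The integrand in \eqref{eq:label} also vanishes unless $\big|t-\nrm u\big|\le1$. Together with \eqref{eq:support}, this gives $|\psi|+\Fn\Psi\le C\Theta X_0$, where
\begin{align*}
\Theta&=(1+\Fn{\widetilde G})\prod_j(1+\nrm{\widehat M_j}),\\
X_0&=(1+\nrm u)^de^{\nrm u^2/2}\,\one\{\nrm u\le t_0+1,\ \nrm{We}\ge\tau_0\nrm u-C\}.
\end{align*}
Each moment of $\Theta$ is bounded. By H\"older's inequality, the second moment of the label is at most $C(\E X_0^\nu)^{2/\nu}$ for any fixed $\nu>2$. By independence and \eqref{eq:subg}, for any $0<a_1<\tau_0/\sigma$,
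\[
\E X_0^\nu\le C\int_{\nrm u\le t_0+1}(1+\nrm u)^{d\nu}e^{(\nu-1-a_1^2)\nrm u^2/2}\,du.
\]
If $\tau_0>\sigma$, take $a_1>1$ and $2<\nu<1+a_1^2$. The integral is then finite for $t_0=\infty$.

For the other claim, take $a<a_1<\min(1,\tau_0/\sigma)$. Then
\[
(\E X_0^\nu)^{2/\nu}\le C(1+t_0)^C\exp\big((\nu-1-a_1^2)(t_0+1)^2/\nu\big).
\]
For $\nu$ close to $2$ we have $(\nu-1-a_1^2)/\nu<(1-a^2)/2$, which gives the stated bound. \hfill$\blacksquare$

\subsection{Lower Bounds}\label{app:lower}
We use the two-constants theorem \cite[Sec.~4.3]{Ran} in the following form. Let $F$ be holomorphic with $|F|\le M$ on an open rectangle or disc $\mathcal D$. Suppose $|F|\le\varepsilon\le M$ on a closed interval $I\subset\mathcal D$, and $0\in\mathcal D\setminus I$. Then $|F(0)|\le\varepsilon^\alpha M^{1-\alpha}$, where $\alpha\in(0,1)$ is the harmonic measure of $I$ at $0$ in $\mathcal D\setminus I$.

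\medskip
\emph{Proof of Proposition \ref{prop:lower}.}
Take a bridge from $S_k$ to $S_l$, with atoms $G^1,\dots,G^J$ and $V:=\max_tV_{T_*}(\lambda_t)<\sigma^2$. By openness and Lemma \ref{lem:barrier}(b), we may truncate the atoms so that they have finite order. Choose $\eta>0$ with $V+2\eta^2<\sigma^2$.

\paragraph{An analytic family}
By the Weierstrass theorem there is a polynomial curve $\Gamma$ in the affine span of the atoms that stays within $\eta/2$ of $t\mapsto\bar G_{\lambda_t}$ in $\nrm\cdot_\rho$ and has the same endpoints. Extend it to complex arguments. For small $s\in(0,1/2)$, the intervals $I_0=[0,s]$ and $I_1=[1-s,1]$ satisfy $\Gamma(I_0)\subset S_k$ and $\Gamma(I_1)\subset S_l$. Moreover, each $\zeta$ in the rectangle $\mathcal D=(-s,1+s)+\mathrm i(-s,s)$ has $\nrm{\Gamma(\zeta)-\bar G_{\lambda_t}}_1\le\eta$ for some $t$. None of these choices depends on $T$ or $N$.

Let $p_G$ be the density of $(u,y)$ in the white noise model, extended analytically to complex $G$. Write $p_\zeta=p_{\Gamma(\zeta)}$ and $p_\circ=J^{-1}\sum_jp_{G^j}$. For $\lambda=\lambda_t$, the weighted AM--GM inequality gives
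\[
Jp_\circ\ge\prod_jp_{G^j}^{\lambda(j)}
=p_{\bar G_\lambda}\exp\Big(-\frac{\E_\lambda\nrm{H_T(G-\bar G_\lambda)u}^2}{2\sigma^2}\Big)
\ge p_{\bar G_\lambda}e^{-V\nrm u^2/2\sigma^2}.
\]
For complex $G$ and real $\bar G$, a Gaussian integral gives
\begin{equation}\label{eq:shift}
\int\frac{|p_G|^2}{p_{\bar G}}\,dy=\varphi(u)\exp\big(\nrm{H_T(G-\bar G)u}^2/\sigma^2\big).
\end{equation}
Hence, for all $\zeta\in\mathcal D$,
\begin{equation}\label{eq:Lambda}
\iint\frac{|p_\zeta|^2}{p_\circ}\le J\Big(1-\frac{V+2\eta^2}{\sigma^2}\Big)^{-mT/2}=:\Lambda^2,\qquad1\le\Lambda\le e^{CT}.
\end{equation}
Write $\nrm\cdot_\circ$ for the norm of $L^2(p_\circ)$. For real $\psi\in L^2(p_\circ)$, the function $F_\psi(\zeta)=\iint\psi p_\zeta$ is bounded by $\Lambda\nrm\psi_\circ$ on $\mathcal D$. It is holomorphic there, being a uniform limit of the entire functions obtained from bounded, compactly supported $\psi$.

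\paragraph{A signed measure that is hard to detect}
Let $\alpha$ be the harmonic measure of $I_1$ at $0$ in $\mathcal D\setminus I_1$, and put
\[
\varepsilon_N=\tfrac14(3\Lambda\sqrt N)^{-(1-\alpha)}\le\tfrac14.
\]
Let $\mathcal C$ be the convex set of functions $F_\psi+a$ with $a\in\R$ and $\nrm\psi_\circ\le\varepsilon_N\sqrt N$. Suppose some $F\in\mathcal C$ were within $\varepsilon_N$ of $\one_{I_0}$ on $I=I_0\cup I_1$. Evaluating on $I_1$ gives $|a|\le2\Lambda\varepsilon_N\sqrt N$, so $|F|\le3\Lambda\varepsilon_N\sqrt N$ on $\mathcal D$. The two-constants theorem then gives
\[
\tfrac34\le|F(0)|\le\varepsilon_N(3\Lambda\sqrt N)^{1-\alpha}=\tfrac14,
\]
a contradiction.

By the Hahn--Banach theorem in $C(I)$, there is a signed measure $\nu$ on $I$ with $|\nu|(I)=1$ and $\nu(I_0)\ge\varepsilon_N+\sup_{F\in\mathcal C}\int F\,d\nu$. Since $a$ is unrestricted, $\nu(I)=0$. With $p_\nu=\int p_\zeta\,d\nu(\zeta)$, the supremum equals $\varepsilon_N\sqrt N\nrm{p_\nu/p_\circ}_\circ$. Divide $\nu$ by $1+\sqrt N\nrm{p_\nu/p_\circ}_\circ$ to obtain
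\[
\nu(I)=0,\qquad|\nu|(I)\le1,\qquad\nu(I_0)\ge\varepsilon_N,\qquad\nrm{p_\nu/p_\circ}_\circ^2\le1/N.
\]

\paragraph{Two populations}
Complete the positive and negative parts of $\nu$ to probability measures by adding the same mass at $0$. Let $\nu_\pm$ be their images under $\Gamma$. Let $\mu_0$ be uniform on $K$ finite order systems, one from each region. Fix $0<\kappa\le(1-K\pi_{\min})/3$. For $G^\star\in S_k$, define the admissible populations
\[
\mu_\pm=(1-3\kappa)\mu_0+\kappa\Big(\frac1J\sum_j\delta_{G^j}+\delta_{G^\star}+\nu_\pm\Big),
\]
where $\delta_G$ is a point mass. Their trajectory densities differ by $\kappa p_\nu$, and both are at least $\kappa p_\circ$. Their $\chi^2$ divergence is therefore at most $\kappa/N$. For $N$ trajectories it is at most $e^\kappa-1<1$, so the total variation distance is at most $1/2$.

The weights $\pi_\pm=\mu_\pm(S_k)$ satisfy $\pi_+-\pi_-\ge\kappa\varepsilon_N$. Consider two fixed finite order choices of $G^\star$ that differ only in $G_0$, by a matrix $D_0\ne0$. Switching between them changes the difference of the two $k$th cluster means by a term of norm
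\[
\kappa\Fn{D_0}\,\big|\pi_+^{-1}-\pi_-^{-1}\big|\ge\kappa^2\Fn{D_0}\,\varepsilon_N.
\]
So for one of the choices, the values of $\bar G_k\uL$ under $\mu_+$ and $\mu_-$ differ by at least $c\varepsilon_N$. By Le Cam's two-point argument, any estimator errs by at least half this amount with probability at least $1/4$ under one of the populations. This proves the claim with $\gamma=(1-\alpha)/2$. \hfill$\blacksquare$

\medskip
\emph{Proof of Proposition \ref{prop:bounded}.}
Repeat the proof with two atoms $G^1\in S_k$, $G^2\in S_l$ and the line $\Gamma(\zeta)=G^1+\zeta(G^2-G^1)$. Take densities with respect to the input law times Lebesgue measure. Since $p_\circ\ge p_{G^1}/2$ and $u$ is bounded, \eqref{eq:shift} gives $\iint|p_\zeta|^2/p_\circ\le2e^{C|\zeta|^2}$ on all of $\mathbb C$.

Let $\mathcal D$ be the disc of radius $\sqrt{\ln N}$ about $0$. Then we may take $\Lambda=N^C$. Let $g$ be the Green function of $\mathbb C\setminus I_1$ with pole at infinity, so that $g(\zeta)=\ln|\zeta|+O(1)$ for large $\zeta$. The maximum principle gives $1-\alpha\le g(0)/\min_{\partial\mathcal D}g\le C/\ln\ln N$. Hence $\varepsilon_N\ge\exp(-C\ln N/\ln\ln N)$. \hfill$\blacksquare$

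\subsection{Splitting a Trajectory}\label{app:split}
The construction in Section \ref{sec:proof} uses many segments. With one input they can all be produced from a single trajectory, at an arbitrarily small loss of input power.

\begin{lemma}\label{lem:split}
Let $m=1$, assume the white noise model, and fix $T$, $J$ and $s\in(0,1)$. There is a randomized procedure that accepts a trajectory of length $T$ with a positive probability that does not depend on $G$. Given $G$ and acceptance, it returns $J$ independent trajectories of length $T$ of the same system, with $\mathcal N(0,s^2I)$ inputs and $\mathcal N(0,\sigma^2I)$ noise.
\end{lemma}

\emph{Proof.}
Identify an input with the polynomial $\sum_{t<T}u_t\zeta^t$. We first define an auxiliary joint law. Let $w_1,\dots,w_J$ be independent $\mathcal N(0,s^2I_T)$ vectors, and choose $\eta>0$ with $(1+\eta)s^2<1$.

The Fej\'er--Riesz theorem \cite[Ch.~1]{GS} states that a positive even trigonometric polynomial of degree below $T$ equals $|a|^2$ on the unit circle for a unique real polynomial $a$ of degree below $T$ with $a(0)>0$ and no zeros in the closed disc. Define $a$ in this way by
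\[
|a|^2=(1+\eta)\sum_j|w_j|^2+1+1/\eta.
\]
On the circle, $|a|\ge(\sum_j|w_j|^2)^{1/2}+1$. Put $u=a+\xi$, where $\xi$ is independent and uniform on the open $\ell_1$ unit ball of $\R^T$. Then $|\xi|<1$ on the circle. By Rouch\'e's theorem $u$ has no zeros in the closed disc, and $\sum_j|w_j/u|^2\le1$ on the circle.

The density $g$ of $u$ satisfies $g(u)\le C\,\PP(\nrm a\ge\nrm u-1)$. By Parseval's identity, $\nrm a^2=(1+\eta)\sum_j\nrm{w_j}^2+1+1/\eta$. Since $(1+\eta)s^2<1$, it follows that $g\le C_0\varphi$ for some constant $C_0$.

Now take an observed trajectory $(u,y)$, and accept it with probability $g(u)/(C_0\varphi(u))$. The overall acceptance probability is $1/C_0$, and an accepted input has density $g$. Draw $(w_j)$ from its auxiliary conditional law given $u$. The $w_j$ are then independent $\mathcal N(0,s^2I)$ vectors, and $(u,(w_j))$ is independent of $e$.

Pass $y$ through the causal filters $w_j/u$. Scalar filters commute with $G$, so the first $T$ samples of the $j$th result are $H_T(G)w_j$ plus filtered noise. The stacked filtered noise is $\Pi e$ for a known matrix $\Pi$, and $\nrm\Pi\le1$ because $\sum_j|w_j/u|^2\le1$. Add independent $\mathcal N(0,\sigma^2(I-\Pi\Pi'))$ noise. Given $(u,(w_j))$, the total noise is $\mathcal N(0,\sigma^2I)$, as required. \hfill$\blacksquare$

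\medskip
\emph{Proof of Theorem \ref{thm:everyT}.}
The lower bound is Proposition \ref{prop:lower} with $T_*=T$. For the upper bound, choose $s<1$ and $\sigma/s<\tau_0<\tau<\beta_T$. Apply Proposition \ref{prop:surface}, and then Lemma \ref{lem:split} with $J=q+d+1$. Divide the returned inputs and outputs by $s$, so that the inputs are standard and the noise level is $\sigma/s$.

The first $q$ trajectories satisfy (P1) with $H(G)=I_q\otimes H_T(G)$, $P=\operatorname{diag}(v_1,\dots,v_q)$ and $W=I$, since $M(G)b=b\odot x(G)$. As $M(G)$ is linear in $H_T(G)$, the other $d+1$ trajectories provide (P2) by Lemma \ref{lem:segment}. Take the label of Proposition \ref{prop:label}, multiplied by $C_0$ on acceptance and set to zero on rejection. It has zero bias and finite second moment, so \eqref{eq:ratio} applies. \hfill$\blacksquare$

\subsection{End-to-end Analysis}\label{app:end}
\emph{Proof of Proposition \ref{prop:end}.}
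\paragraph{Pilot}
Assume \eqref{eq:balls} with $\Delta>4\delta$, and take any $0<\eta_0<\Delta/2-2\delta$. By Chebyshev's inequality we can choose $N_1$ so that, except with probability $\varepsilon/4$, every cluster appears in the pilot and its sample mean of $G_i\uL$ is within $\eta_0/2$ of $\bar G_k\uL$. By Lemma \ref{lem:segment} we can then choose $T_0$ so that, except with probability $\varepsilon/4$, all $N_1$ pilot estimates have error at most $\eta_0/2$.

On these events, estimates from the same cluster are at most $2\delta+\eta_0<\Delta/2$ apart. Estimates from different clusters are at least $\Delta-2\delta-\eta_0>\Delta/2$ apart. The pilot groups are therefore correct, and after relabeling $\Fn{c_k-\bar G_k\uL}\le\eta_0$. In (a) and (b) we condition on such a pilot, which is independent of the other trajectories.

\paragraph{Part (a)}
Fix $\eta>0$ with $\beta-2\eta>\sigma$. Run the pilot at a long horizon and with small $\eta_0$. This is possible because the truncated separation still exceeds $4\delta$ at a long enough horizon. Round each center, extended by zeros, to a fixed fine finite $\nrm\cdot_1$-net of $\Ball$. In this way we obtain $\nrm{c_k-\bar G_k}_1<\eta$.

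Let $\widehat S_k$ consist of the points of $\Ball$ at $\nrm\cdot_1$-distance less than $\eta$ from $c_k+\mathcal W$. It contains cluster $k$, and each of its points is within $2\eta$ of $\bar G_k+\mathcal W$. By Lemma \ref{lem:barrier}(b), these sets have barrier at least $\beta-2\eta>\sigma$. In particular they are separated. Apply Theorem \ref{thm:main}(a), whose proof does not use openness, and then Markov's inequality. Only finitely many families $(\widehat S_k)$ can occur, so $T_0$ and $C$ can be chosen uniformly. Values $N<2N_1$ are covered by enlarging $C$.

\paragraph{Part (b), bias}
Take $\eta_0\le\eta$. Write the first segment's input as $u=sv$, with $s=\nrm u$. The radius $s$ is independent of $v$, and regularity depends only on $v$. By the law of large numbers, the probability $p_{\mathrm{reg}}$ of regularity is at least $3/4$ for large $T$.

Let $U_v=U/s$. Let $Y_v$ and $E$ be the $p\times\ell$ matrices formed from $H_\ell(G)v$ and from the noise. Then
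\[
Z=Z_\infty+\Xi/s,\qquad Z_\infty=mY_vU_v',\qquad\Xi=mEU_v'.
\]
By Lemma \ref{lem:segment}, $\E[\widetilde Z\mid G,e,u]=Z_\infty$.

Suppose $v$ is regular. Then $\nrm{mU_v}^2\le m(1+\eta)$, so $\Xi$ is $\sigma^2m(1+\eta)$-subgaussian given $G$ and $u$. Splitting $G$ at lag $L_+$ gives
\[
\Fn{Z_\infty-G\uL}\le\frac{R\eta}{2R+1}+R\rho^{L_+}\sqrt{2m}\le\eta.
\]
Let $\one_k$ indicate membership in cluster $k$. The distance $\Fn{Z_\infty-c_k}$ is at most $\delta+2\eta$ for members, and at least $\Delta-\delta-2\eta$ for other systems. Hence $h_k$ equals $\one_k$ throughout the ball of radius $r$ about $Z_\infty$.

Let $f$ and $F$ be the density and distribution function of $s$. Since $f(s)\propto s^{m\ell-1}e^{-s^2/2}$, we have $w(s)=F(s)/(sf(s))$. The bounded function $g(s)=h_k(Z_\infty+\Xi/s)$ has derivative $\dot g(s)=\langle\nabla h_k(Z),Z_\infty-Z\rangle/s$, which has compact support in $(0,\infty)$. For regular $v$, therefore,
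\[
\E[\psi_k\mid G,e,v]=\int_0^\infty(gf+\dot gF)\,ds=\big[gF\big]_0^\infty=h_k(Z_\infty)=\one_k.
\]
The next paragraph shows that $\psi_k$ and $\psi_k\widetilde G$ are square integrable. It follows that $\E\psi_k=p_{\mathrm{reg}}\pi_k$ and, by Lemma \ref{lem:segment}, that $\E[\psi_k(\widetilde G-\bar G_k\uL)]=0$.

\paragraph{Part (b), variance}
Let $\phi_k=\psi_k-\one_k\one\{u\text{ regular}\}$. Since $Z$ is bounded on the support of $\nabla h_k$,
\[
|\phi_k|\le C(1+\Fn{\widetilde Z})X_1,\qquad X_1=(1+w(s))\,\one\{u\text{ regular},\ \Fn\Xi\ge rs\}.
\]
By \eqref{eq:tuning} and \eqref{eq:subg}, there is $\nu>2$ such that $\PP(\Fn\Xi\ge rs\mid G,u)\le Ce^{-(\nu-1)s^2/2}$ for regular $u$. Put $j=m\ell\ge2$, so that $\E e^{as^2/2}=(1-a)^{-j/2}$ for $a<1$. Jensen's inequality in the definition of $w$ gives
\begin{align*}
\E\big[w(s)^\nu e^{-(\nu-1)s^2/2}\big]
&\le\int_0^1x^{\nu(j-1)}\,\E e^{(1-\nu x^2)s^2/2}\,dx\\
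&=\nu^{-j/2}\int_0^1x^{\nu(j-1)-j}\,dx\le\nu^{-j/2}.
\end{align*}
Also $\E e^{-(\nu-1)s^2/2}=\nu^{-j/2}$. Hence $\E X_1^\nu\le Ce^{-cT}$. Since $\Fn{\widetilde Z}\le C|\langle u^\circ,v\rangle|\,\Fn{Y^\circ}$, each moment of $\widetilde Z$ grows at most polynomially in $T$. H\"older's inequality now yields
\[
\E\big[\phi_k^2(1+\Fn{\widetilde G})^2\big]\le Ce^{-cT}.
\]
For large $T_0$, this bound and Lemma \ref{lem:segment} imply $\E\psi_k^2\le3\pi_k$ and
\[
\E\big[\psi_k^2\Fn{\widetilde G-\bar G_k\uL}^2\big]\lesssim\pi_k\left(\delta^2+\frac{pm(L+1)(R^2+\sigma^2)}T\right).
\]
Take $N_0\ge2N_1$ large. By Chebyshev's inequality, $\sum_{i>N_1}\psi_{ik}\ge N\pi_k/4$ except with probability $\varepsilon/4$. Markov's inequality for the squared norm of the centered sum $\sum_{i>N_1}\psi_{ik}(\widetilde G_i-\bar G_k\uL)$ then gives \eqref{eq:oracle}.

\paragraph{Part (c)}
Take an order $n$ system $G^\circ$ with $\nrm{G^\circ}_\rho<R-2\Delta$, and a static gain $D_1$ of rank one and unit norm. Every system on the line $G^\circ+xD_1$ has order $n$. Choose $\delta_1<\delta$ and $\Delta_1>\Delta$ close to $\delta$ and $\Delta$, with $\Delta_1-2\delta_1<2\sigma$. Use the segments $|x|<\delta_1$ and $|x-\Delta_1|<\delta_1$ as regions. They admit a bridge with two atoms and $\max_tV_\infty(\lambda_t)<\sigma^2$.

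The proof of Proposition \ref{prop:lower} can be carried out within this line. No truncation is needed, $\Gamma$ stays in the line, and $D_0$ can be a multiple of $D_1$. Put $\mu_0$ at the two centers. Take $\kappa$ so small that the cluster means of $\mu_\pm$ are within $\min(\delta-\delta_1,(\Delta_1-\Delta)/2)$ of these centers. Both populations then satisfy \eqref{eq:balls}. Since the two clusters remain a fixed distance apart, allowing a permutation does not affect the two-point bound. \hfill$\blacksquare$

\end{document}
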